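# Why are classifiers similar, and why are their accuracies linear in probit domain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers with different architectures and training sets tend to make the same mistakes, and their accuracies on two distributions tend to be collinear after a probit scaling. Mania and Sra assumed the first pattern in order to bound deviations from a linear trend, and asked where it comes from. We derive both patterns for tasks in which a Gaussian process labels inputs with many independent attributes. The learning algorithm is arbitrary, provided that it does not waste an enormous factor of its data or parameters. We show that all such models converge to one explicit curve under any contiguous covariate shift. With many classes, better models nearly dominate worse ones, and shifts made of many small changes produce a curve that approaches a probit line. With two classes, the curve is within half a percentage point of a probit line even when dominance fails. For a fixed number of classes, exact dominance and exact probit linearity are equivalent.

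## 1 Introduction

When image classifiers are evaluated on a benchmark and on a shifted version of it, the pairs of accuracies fall close to a line. The fit improves markedly if both axes are transformed by $\Phi^{-1}$, the inverse of the standard normal CDF [19, 22, 26]. Changing the architecture, the amount of data, or the training time moves a model along this line rather than away from it [19].

Mania and Sra [18] connected this pattern to model similarity [17]. They define the *dominance probability* of two models as the probability that the less accurate one is right while the more accurate one is wrong. A set of models is *ordered* if these probabilities vanish. They prove that ordered models lie near a line, up to a residual proportional to the size of the shift. Similarity is an assumption of their analysis, and they suggest that the quality of the probit fit may be a coincidence. Two questions remain:

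**Q1.** *Why should models that share neither an architecture nor a training set be ordered?*

**Q2.** *Why does the probit function appear, and is it related to the ordering?*

Existing explanations of the trend either posit its shape or fix the type of model. Recht et al. [22] assume that inputs have normally distributed difficulties and that models respond to them through a probit function. Miller et al. [19] obtain a probit line for linear classifiers on an isotropic Gaussian mixture. Tripuraneni et al. [27] and LeJeune et al. [15] obtain linear or monotone trends for random feature regression and regularized linear models with Gaussian inputs. On the side of similarity, Eaton et al. [6] show that near-optimal predictors agree when the loss is strongly convex and the learning curve is flat. Kaplun et al. [12] show that Bayesian inference improves monotonically, on average, at every input. To our knowledge, no earlier result derives dominance or probit linearity for unrestricted learning algorithms.

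We answer both questions for a family of nonlinear tasks with non-Gaussian inputs. The idea is that the frequency of a feature is a product over attributes, so the *logarithm* of the number of samples needed to learn it is a sum. With $d$ attributes this sum is asymptotically normal, with spread of order $\sqrt d$. On that scale, even a polynomial difference in efficiency between two algorithms is invisible. We show that all reasonably efficient algorithms must therefore learn the same features in the same order. The normal law of the sum is the source of the probit function.

## 2 Main results

Let $\mathcal X$ be a covariate space and $\{1,\dots,K\}$ the label space, with $K\ge2$. A *task* $\theta$, drawn from a prior, specifies the law of the label $y$ given $x$. Inputs come from one of two distributions, $\mathbb P$ and $\mathbb Q$.

A *model* is a classifier $f$ determined by a random variable $W$, which may depend on $\theta$ in any way. Its accuracies under $\mathbb P$ and $\mathbb Q$ are the random variables $\mu(f)$ and $\tilde\mu(f)$. We write $\mathbb E_{\mathbb P}$ and $\mathbb E_{\mathbb Q}$ for averages over the test input, and $\mathbb E$ for the average over everything else. Probabilities written $\Pr$ include a test input $x\sim\mathbb P$. In particular, the expected dominance probability is
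$$\zeta(f,f')=\Pr\big(f(x)=y,\ f'(x)\ne y\big).$$

The *information* of $f$ is the mutual information $I(W;\theta)$. It is at most $n\log K$ if $f$ is trained on $n$ labeled points, whatever the algorithm. It is at most $B\log 2$ if $f$ is stored in $B$ bits, whatever the amount of data.

Our benchmark is the Bayes classifier trained on $n$ points from $\mathbb P$. Denote its expected accuracies by $a(n)$ and $\tilde a(n)$. The first result holds for every prior.

**Proposition 1.** *Suppose $\mathbb Q(A)\le\Gamma\,\mathbb P(A)+\nu$ for all events $A$. Let $f$ have information at most $M$, let $n\ge1$, and put $\varepsilon=\sqrt{M/(2n)}$. Then*
$$-\Gamma\varepsilon-\nu\ \le\ \tilde a(n)-\mathbb E\tilde\mu(f)\ \le\ \Gamma\big(a(n)-\mathbb E\mu(f)\big)+\Gamma\varepsilon+\nu .$$

If $a$ grows slowly in $\log n$, then a model that makes reasonable use of its information has accuracy close to $a(n)$ for some $n\gg M$. It therefore lies near the curve $(a(n),\tilde a(n))$ on average. Our main goal is to identify this curve and to describe the predictions of individual models on it.

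### 2.1 Tasks with many attributes

Fix a distribution $p$ on an attribute space $\mathcal Z$. Fix also a positive semidefinite kernel $\kappa$ on $\mathcal Z$ with $\kappa(z,z)=1$ and a separable feature space. Diagonalizing the second moment of the features, we write
$$\kappa(z,z')=\sum_i\psi_i(z)\psi_i(z'),\qquad \mathbb E_p[\psi_i\psi_j]=\lambda_i\mathbf 1\{i=j\}.$$
Draw $z\sim p$, then draw an index $i$ with probability $\psi_i(z)^2$, and set $\xi=\log(1/\lambda_i)$. Define
$$H=\mathbb E\xi,\qquad m(z)=\mathbb E[\xi\mid z],\qquad \sigma^2=\operatorname{Var}m(z),\qquad \tau^2=\mathbb E\operatorname{Var}(\xi\mid z).$$

**Assumption 1.** We have $\mathcal X=\mathcal Z^d$ and $\mathbb P=p^{\otimes d}$. The label is $y(x)=\arg\max_k g_k(x)$, where $g_1,\dots,g_K$ are independent centered Gaussian processes with covariance $\prod_{j}\kappa(x_j,x_j')$. Moreover, $\mathbb E\xi^3<\infty$ and $\sigma>0$.

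From now on Assumption 1 holds, $p,\kappa,K$ are fixed, and $d\to\infty$. Models, shifts and sample sizes are sequences indexed by $d$.

**Definition 1.** A model $f$ is *efficient* if there are integers $M,n\ge1$ with $\log(M/n)=o(\sqrt d)$ such that

1. $\Pr(f(x)\ne f'(x))\to0$ for some model $f'$ with information at most $M$, and
2. $\mathbb E\mu(f)\ge a(n)-o(1)$.

We say that $M$, and also $f$, has *level* $u\in\mathbb R$ if $\log M=dH+u\sqrt d+o(\sqrt d)$.

For example, a learner that needs $d^{100}$ times more data than the Bayes classifier is efficient. Section 3 shows that standard algorithms qualify. It follows from Theorem 1 below that the levels cover all limiting accuracies strictly between chance and one.

Define the *difficulty* of an input as
$$D(x)=\frac1{\sqrt d}\sum_{j=1}^d\big(m(x_j)-H\big).$$
Under $\mathbb P$ it converges in law to $\sigma Z$, where $Z$ is standard normal.

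**Assumption 2.** The distribution $\mathbb Q$ is *contiguous* to $\mathbb P$, meaning that $\mathbb P(A_d)\to0$ implies $\mathbb Q(A_d)\to0$. Under $\mathbb Q$, the difficulty converges in law to a random variable $\tilde D$.

Contiguity makes $D$ tight under $\mathbb Q$, so the second part always holds along a subsequence. The shift need not be small: the total variation distance can tend to any number below one.

We need two more objects. For a multi-index $J=(i_1,\dots,i_d)$, put $\phi_J(x)=\prod_j\psi_{i_j}(x_j)$ and $\lambda_J=\prod_j\lambda_{i_j}$. We realize the scores as $g=\sum_J\theta_J\phi_J$ with independent $\theta_J\sim N(0,I_K)$. Let
$$N_u=e^{dH+u\sqrt d},\qquad L_u=\{J:\lambda_J\ge1/N_u\},\qquad g^{(u)}=\sum_{J\in L_u}\theta_J\phi_J .$$
The *ideal classifier* $f_u=\arg\max_k g_k^{(u)}$, with ties going to the smallest label, knows the frequent features exactly and ignores the others.

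Finally, for independent $X,X'\sim N(0,I_K)$ and $r\in[0,1]$, let
$$A(r)=\Pr\big(\arg\max X=\arg\max(\sqrt r\,X+\sqrt{1-r}\,X')\big).$$
We correct accuracies for chance by writing $\mu^*=(K\mu-1)/(K-1)$. For $K=1000$ this changes them by about $0.001$ at most. Let $T$ be a random variable, independent of $Z$ and $\tilde D$, with CDF $G(t)=A(\Phi(t))^*$. Its law depends only on $K$.

**Theorem 1.** *Under Assumptions 1 and 2, every efficient model $f$ of level $u$ satisfies, in probability,*
$$\mu^*(f)\to F(u):=\Pr(\sigma Z+\tau T\le u),\qquad \tilde\mu^*(f)\to\tilde F(u):=\Pr(\tilde D+\tau T\le u).\tag{1}$$
*Moreover:*

*(a) If $\tau>0$, then $\Pr(f(x)\ne f_u(x))\to0$.*

*(b) If $\tau=0$, then $\Pr(f(x)\ne y,\ D(x)\le u)\to0$. For every $v\ge u$, we have $\Pr(f(x)=y\mid D(x)>v)\to1/K$.*

*(c) A model that satisfies only the first condition of Definition 1, with $M$ of level $u$, has $\limsup\mathbb E\tilde\mu^*(f)\le\tilde F(u)$.*

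Thus efficient models converge to a single curve while the size of the shift stays fixed. Parts (a) and (b) explain similarity. When $\tau>0$, efficient models with the same limiting accuracy make asymptotically the same predictions, mistakes included. When $\tau=0$, they master the same inputs and guess on the rest. No common architecture or training set is needed.

Section 4 shows that shifts made of many small changes give a normal $\tilde D$. For these shifts we obtain probit lines.

**Corollary 1.** *Suppose $\tilde D\sim N(b,\tilde\sigma^2)$.*

*(a) There are numbers $\varepsilon_K\to0$ as $K\to\infty$, all equal to zero if $\tau=0$, with the following two properties. Every point $(F(u),\tilde F(u))$ is within $\varepsilon_K$, in each coordinate, of a point on the line*
$$\Phi^{-1}(\tilde\mu^*)=\frac{\sigma}{\tilde\sigma}\,\Phi^{-1}(\mu^*)-\frac{b}{\tilde\sigma}.\tag{2}$$
*Any efficient models $f,f'$ of levels $u\le u'$ satisfy $\limsup\zeta(f,f')\le 1/K+\varepsilon_K$.*

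*(b) If $K=2$, every point $(F(u),\tilde F(u))$ is within $0.01$, in each coordinate, of a point on the line (2) with $\sigma^2$ and $\tilde\sigma^2$ both increased by $(\tau/0.65)^2$. In uncorrected accuracy the error is at most $0.005$.*

The term $1/K$ accounts for lucky guesses by the weaker model. The next result shows that the two phenomena in Q1 and Q2 have the same cause.

**Theorem 2.** *For every fixed $K$, the following are equivalent.*

*(i) There are efficient models $f^{(u)}$, one of each level, with $\zeta(f^{(u)},f^{(u')})=0$ for all $u<u'$.*

*(ii) For every $b$, the curve (1) with $\tilde D\sim N(b,\sigma^2)$ is exactly a line in probit domain.*

*(iii) $\tau=0$.*

### 2.2 Examples

**Example 1.** Let $\mathcal Z$ be finite, $p$ nonuniform, and $\kappa(z,z')=\mathbf 1\{z=z'\}$. Each combination of attributes then has an independent uniform label, as in the long-tail models of Feldman [7] and Hutter [10]. Here $\xi=\log(1/p(z))$, so $\tau=0$, $H$ is the entropy of $p$, and $D$ is a rescaled negative log-likelihood. Nothing in this task is Gaussian, yet (2) holds exactly in the limit.

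**Example 2.** Let $\mathcal Z$ be a bounded interval and $\kappa(z,z')=e^{-\beta(z-z')^2/2}$ with $\beta>0$. The scores then have the Gaussian kernel on $\mathbb R^d$. The Taylor expansion of $e^{\beta zz'}$ shows that the $\lambda_i$ decay at least geometrically, so $\mathbb E\xi^3<\infty$.

We take any $p$ with $\sigma>0$. One choice is any nonuniform distribution on two points. It has two distinct eigenvalues, and $\sum_i\lambda_i\psi_i(z)^2=\mathbb E_{z'}\kappa(z,z')^2$ differs between the two points, so $m$ does too.

In this example $\tau>0$. Indeed, $\tau=0$ means that almost every vector $\psi(z)$ is supported on indices with a single eigenvalue. Since $\sigma>0$, two such vectors would be orthogonal, contradicting $\kappa>0$. For $K=2$, the models are therefore nearly collinear in probit domain without being ordered.

## 3 Model efficiency

The Bayes classifier is efficient by definition. So are algorithms that know nothing about the eigenfunctions of the task. The proof of the next result is in Appendix B.

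**Proposition 2.** *In Example 2, the following models are efficient of level $u$.*

*(a) A minimizer of the training error over ReLU networks with one hidden layer of width $q$, where $q$ has level $u$ and there are at least $d^3q$ training points.*

*(b) The averaged iterate of $n$ steps of one-pass SGD, run on $q\le\infty$ random Fourier features, where $\min\{n,q\}$ has level $u$. Here SGD starts at zero, has step size $1/d$, and uses the squared loss on centered one-hot labels.*

Hence width, sample size and training time all move a model along the same curve, as Miller et al. [19] observed.

**The tolerance in Definition 1 is sharp.** Take Example 1 and the tilted shift of Section 4 with $b>0$. The curve $\tilde\mu^*=\Phi(\Phi^{-1}(\mu^*)-b/\sigma)$ is strictly convex. Consider a model that applies $f_u$ for some values of $x_1$ and $f_{u+\epsilon}$ for the others. It satisfies both conditions of Definition 1 with $\log(M/n)=(\epsilon+o(1))\sqrt d$. By (6) below, it converges to an interior point of a chord, which is above the curve.

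**Effective robustness has a price.** Models above the trend are called *effectively robust* [26]. Suppose $\tilde D$ is normal and a model's accuracies converge to $(F(u),\tilde F(u'))$ with $u'>u$. By Theorem 1(c), it needs $e^{(u'-u-o(1))\sqrt d}$ times the information that suffices for its accuracy on $\mathbb P$. This holds even if the model is trained on $\mathbb Q$. It is consistent with the very large training set of CLIP [20], although our theorem makes no claim about that particular model.

## 4 The shape of distribution shift

By Theorem 1, a shift matters only through the law of $\tilde D$. Let $h$ be a bounded function on $\mathcal Z$ with $\mathbb E_ph=0$ and $\gamma:=\operatorname{Cov}_p(h,m)\ne0$. The following shifts satisfy Assumption 2.

- *Tilting.* Draw each attribute from $(1+c\,h/\sqrt d)\,p$. Then $\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2$ is bounded, which gives contiguity. The central limit theorem gives $\tilde D\sim N(c\gamma,\sigma^2)$. The line (2) has slope one, and every intercept occurs.
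- *Varying severity.* Draw $c$ afresh for each test point from a normal law, truncated at $\pm d^{1/4}$. Averaging the previous case shows that $\tilde D$ is normal with $\tilde\sigma>\sigma$. The slope is below one.
- *Soft selection.* Draw $x\sim\mathbb P$ and keep it with probability $e^{-(S(x)-c)^2}$, where $S(x)=d^{-1/2}\sum_jh(x_j)$. The joint central limit theorem for $(D,S)$ gives a normal $\tilde D$ with $\tilde\sigma<\sigma$. The slope is above one.

Mania and Sra also ask how probit trends compare with piecewise linear ones. When $\tau=0$, (1) shows that the trend is a probit line if and only if $\tilde D$ is normal. If instead $d\mathbb Q/d\mathbb P$ takes one value on $\{D\le c\}$ and another on $\{D>c\}$, the trend is exactly piecewise linear with two pieces. Such a shift reweights the inputs that one reference model has not mastered. ImageNet-A was built in a similar way, and its trend is indeed piecewise linear [26].

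Contiguity cannot be dropped. If $\mathbb P(A_d)\to0$ while $\mathbb Q(A_d)\not\to0$, then an efficient model can be changed arbitrarily on $A_d$ and remain efficient.

## 5 Main arguments

### 5.1 Proof of Proposition 1

We use a chain rule argument of the kind used by Jeon et al. [11]. Let $S_i$ consist of the first $i$ of $n$ labeled points from $\mathbb P$, drawn independently of $W$ given $\theta$. Let $\alpha_f(x)$ be the probability that $f$ is correct at $x$. The corresponding probability for the Bayes classifier is $\alpha_i(x)=\mathbb E\max_k\Pr(y=k\mid S_i,x)$, which is nondecreasing in $i$ by Jensen's inequality.

The chain rule and data processing give
$$\sum_{i=0}^{n-1}I(W;y_{i+1}\mid S_i,x_{i+1})=I(W;S_n)\le M .$$
So for some $i<n$, the function $\iota(x)=I(W;y_{i+1}\mid S_i,x_{i+1}=x)$ satisfies $\mathbb E_{\mathbb P}\iota\le M/n$.

If $W$ and the label were independent given $S_i$, then $f$ would be correct at $x$ with probability at most $\alpha_i(x)$. Pinsker's and Jensen's inequalities therefore give $\alpha_f\le\alpha_n+\sqrt{\iota/2}$. The negative and positive parts of $\Delta=\alpha_n-\alpha_f$ then satisfy
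$$\mathbb E_{\mathbb P}\Delta_-\le\varepsilon,\qquad \mathbb E_{\mathbb P}\Delta_+\le a(n)-\mathbb E\mu(f)+\varepsilon .$$
Integrating the hypothesis over level sets gives $\mathbb E_{\mathbb Q}\Delta_\pm\le\Gamma\,\mathbb E_{\mathbb P}\Delta_\pm+\nu$. Since $\mathbb E_{\mathbb Q}\Delta=\tilde a(n)-\mathbb E\tilde\mu(f)$, the result follows. ∎

### 5.2 Proof of Theorem 1

Expanding the indicators $\mathbf 1\{\arg\max X=k\}$ in Hermite polynomials gives
$$A(r)=\frac1K+\sum_{l\ge1}c_l\,r^{l/2},\qquad c_l\ge0,\qquad\sum_{l\ge1}c_l=1-\frac1K .\tag{3}$$
Here $c_1>0$, because $\mathbb E[X_k\mathbf 1\{\arg\max X=k\}]>0$. In particular, $A$ is continuous and increasing, and $G$ is a continuous CDF.

Let $r_s(x)=\sum_{J\in L_s}\phi_J(x)^2$. For fixed $x$, the vectors $g^{(s)}(x)$ and $g(x)-g^{(s)}(x)$ are independent and normal, with covariances $r_s(x)I_K$ and $(1-r_s(x))I_K$.

Split $\theta$ into $\theta_{\rm low}=(\theta_J)_{J\in L_s}$ and the remainder $\theta_{\rm high}$. For fixed $x$, put $\pi_s(k\mid x)=\Pr(y(x)=k\mid\theta_{\rm low})$. If $r_s(x)<1$, swapping two coordinates in the Gaussian density shows that $g_k^{(s)}(x)>g_{k'}^{(s)}(x)$ implies $\pi_s(k\mid x)>\pi_s(k'\mid x)$. If $r_s(x)=1$, then $f_s(x)=y(x)$. In either case $f_s(x)$ maximizes $\pi_s(\cdot\mid x)$, so
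$$\mathbb E\max_k\pi_s(k\mid x)=A(r_s(x)).\tag{4}$$

The proof rests on three lemmas. The first is a conditional version of the central limit theorem for log-eigenvalues of Lifshits and Tulyakova [16] (see also [13]), which parallels Strassen's theorem in source coding [25]. When $\tau=0$, we read $\Phi(t/\tau)$ as $\mathbf 1\{t\ge0\}$.

**Lemma 1.** *If $s\to u$, then $\mathbb E_{\mathbb P}\big|r_s(x)-\Phi((u-D(x))/\tau)\big|\to0$.*

*Proof.* Given $x$, draw independent indices $i_j$ with probabilities $\psi_{i}(x_j)^2$, and let $\xi_j=\log(1/\lambda_{i_j})$. Then
$$r_s(x)=\Pr\Big(\sum_j\xi_j\le dH+s\sqrt d\ \Big|\ x\Big),\qquad \mathbb E\Big[\sum_j\xi_j\ \Big|\ x\Big]=dH+\sqrt d\,D(x).$$
If $\tau=0$, then $r_s=\mathbf 1\{D\le s\}$ almost surely, and the claim follows because $\sigma Z$ has no atoms.

Suppose $\tau>0$. By the law of large numbers, $\tau_d(x)^2=d^{-1}\sum_j\operatorname{Var}(\xi_j\mid x_j)$ tends to $\tau^2$ in probability, and the average conditional third absolute moment is bounded in probability. The Berry–Esseen theorem gives $r_s-\Phi((s-D)/\tau_d)\to0$ in probability. Since $D$ is tight, the claim follows. ∎

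The second lemma says that a model with little information cannot exploit the rare features, however it was trained. It combines Gaussian concentration with the mutual information method of Russo and Zou [23] and Xu and Raginsky [28].

**Lemma 2.** *If $f$ has information at most $M$, then for every $s$ and every fixed $w:\mathcal X\to[0,1]$,*
$$\mathbb E\,\Big|\,\mathbb E_{\mathbb P}\big[w(x)\big(\mathbf 1\{f(x)=y(x)\}-\pi_s(f(x)\mid x)\big)\big]\Big|\le4K\Big(\frac{M+1}{N_s}\Big)^{1/4}.$$

*Proof.* For $\eta>0$ and $v\in\mathbb R^K$, let $\Lambda_k(v)$ be $(v_k-\max_{k'\ne k}v_{k'})/\eta$ clipped to $[0,1]$. This function is $(\sqrt2/\eta)$-Lipschitz. It equals $\mathbf 1\{\arg\max v=k\}$ unless two coordinates of $v$ are within $\eta$ of each other. For $v=g(x)\sim N(0,I_K)$, that event has probability at most $K^2\eta$.

Let $V=(W,\theta_{\rm low})$ and
$$\Psi(V,\theta_{\rm high})=\mathbb E_{\mathbb P}\big[w(x)\Lambda_{f(x)}(g(x))\big].$$
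Let $\bar\Psi(V)$ be the average of $\Psi$ over an independent copy of $\theta_{\rm high}$. By the previous paragraph, the quantity in the lemma is at most $2K^2\eta+\mathbb E|\Psi-\bar\Psi|$.

Perturbing $\theta_{\rm high}$ by $\delta$ changes $g$ by a function with squared $L^2(\mathbb P)$ norm $\sum_{J\notin L_s}\lambda_J|\delta_J|^2\le|\delta|^2/N_s$. For fixed $V$, the function $\Psi$ is therefore Lipschitz with constant $L=\sqrt{2/N_s}/\eta$. Gaussian concentration [3] applies to finitely many coordinates and passes to the limit. It gives $\mathbb Ee^{t|\Psi-\bar\Psi|}\le2e^{t^2L^2/2}$ under the law in which $V$ and $\theta_{\rm high}$ are independent.

Under the true law, independence of the two parts of $\theta$ gives
$$I(V;\theta_{\rm high})=I(W;\theta_{\rm high}\mid\theta_{\rm low})\le M.$$
The Donsker–Varadhan inequality then yields $t\,\mathbb E|\Psi-\bar\Psi|\le M+\log2+t^2L^2/2$ for all $t>0$. Optimizing over $t$,
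$$\mathbb E|\Psi-\bar\Psi|\le\frac2\eta\sqrt{\frac{M+1}{N_s}} .$$
Now take $\eta=K^{-1}((M+1)/N_s)^{1/4}$. ∎

The third lemma says that the frequent features can be learned.

**Lemma 3.** *There is a constant $C_K$ such that $a(n)\ge\mathbb E_{\mathbb P}A(r_s)-C_K\sqrt{N_s/n}$ whenever $N_s\ge1$.*

*Proof.* The $\lambda_J$ sum to one, so $|L_s|\le N_s$. Consider the classifiers that take the argmax of $K$ linear functions of $(\phi_J)_{J\in L_s}$. Their graphs $\{(x,k):f(x)=k\}$ form a class of VC dimension $O_K(N_s)$. By the VC inequality, minimizing the training error over this class has expected excess error $O_K(\sqrt{N_s/n})$. The class contains $f_s$, whose expected accuracy is $\mathbb E_{\mathbb P}A(r_s)$, and the Bayes classifier is at least as accurate as any learner. ∎

**Passing from $\mathbb P$ to $\mathbb Q$.** For random functions $U,U':\mathcal X\to[0,1]$, write $U\approx U'$ if
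$$\sup_w\ \mathbb E\big|\mathbb E_{\mathbb P}[w(U-U')]\big|\to0,$$
where the supremum is over fixed $w:\mathcal X\to[0,1]$. This relation is transitive, and it holds whenever $\mathbb E\,\mathbb E_{\mathbb P}|U-U'|\to0$.

The relation also implies $\mathbb E|\mathbb E_{\mathbb Q}[U-U']|\to0$. To see this, let $\Gamma\to\infty$ so slowly that $\Gamma$ times the supremum tends to zero. Let $B$ be the set where $d\mathbb Q/d\mathbb P>\Gamma$, together with a $\mathbb P$-null set carrying the singular part of $\mathbb Q$. Then $\mathbb P(B)\le1/\Gamma$, so $\mathbb Q(B)\to0$. Outside $B$ we have $\mathbb Q=\Gamma w\mathbb P$ for some $w$ with values in $[0,1]$, which proves the claim.

**The accuracies.** Condition 1 of Definition 1 lets us replace $f$ by a model with information at most $M$. Choose $s,s'$ with $N_s=Me^{d^{1/4}}$ and $N_{s'}=ne^{-d^{1/4}}$. Both tend to $u$. Lemma 2 gives
$$\mathbf 1\{f(x)=y(x)\}\approx\pi_s(f(x)\mid x).$$
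Consider the regret $\rho(x)=\max_k\pi_s(k\mid x)-\pi_s(f(x)\mid x)\ge0$. By (4), efficiency, Lemma 3 and Lemma 1,
$$\mathbb E\,\mathbb E_{\mathbb P}\rho=\mathbb E_{\mathbb P}A(r_s)-\mathbb E\mu(f)+o(1)\le\mathbb E_{\mathbb P}\big[A(r_s)-A(r_{s'})\big]+o(1)\to0.\tag{5}$$

Next we show that $\max_k\pi_s(k\mid x)\approx A(r_s(x))$. Fix $\eta\in(0,1)$ and split $\mathcal X$ in two.

On $\{r_s>1-\eta\}$, equation (4) bounds the expected absolute difference by $2(1-A(1-\eta))$.

On $\{r_s\le1-\eta\}$, the maximum is an $\eta^{-1/2}$-Lipschitz function of $g^{(s)}(x)$. This is because the total variation distance between $N(v,tI)$ and $N(v',tI)$ is at most $|v-v'|/\sqrt t$. Its $w$-weighted integral over this set is therefore Lipschitz in $\theta_{\rm low}$, with constant $(\lambda_{\max}^d/\eta)^{1/2}$. Here $\lambda_{\max}=\max_i\lambda_i<1$, because $\sigma>0$. By the Gaussian Poincaré inequality, the variance of the integral tends to zero uniformly in $w$, and its mean is given by (4).

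Letting $\eta\to0$ proves the claim. Combining these steps with Lemma 1, we obtain
$$\mathbf 1\{f(x)=y(x)\}\approx A\Big(\Phi\Big(\frac{u-D(x)}\tau\Big)\Big).\tag{6}$$

After correction for chance, the right side equals $\Pr(\tau T\le u-D(x)\mid x)$. This is a continuous function of $D(x)$, except at $u$ when $\tau=0$. The variable $\tilde D$ has no atoms: an atom would give shrinking intervals whose $\mathbb P$-probability vanishes while their $\mathbb Q$-probability does not. Integrating (6) under $\mathbb P$ and $\mathbb Q$ therefore proves (1).

Part (b) follows from (6) with the weights $\mathbf 1\{D\le u\}$ and $\mathbf 1\{D>v\}$. Part (c) follows from the same chain of steps, using $\rho\ge0$ in place of (5).

**The predictions.** Let $\tau>0$. By Lemma 1, $r_s(x)$ converges in law to a variable with values in $(0,1)$. Write $g^{(s)}(x)=\sqrt{r_s(x)}\,X$, with $X$ standard normal and independent of $x$.

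The gap between the two largest values of $\pi_s(\cdot\mid x)$ is a continuous function of $(r_s(x),X)\in(0,1)\times\mathbb R^K$. It is positive whenever $X$ has distinct coordinates, so it converges in law to a positive variable. If $f(x)\ne f_s(x)$, then $\rho(x)$ is at least this gap. Hence (5) gives $\Pr(f(x)\ne f_s(x))\to0$.

Similarly, the gap between the two largest coordinates of $g^{(u)}(x)$ converges in law to a positive variable. Writing $\|\cdot\|$ for the $L^2(\mathbb P)$ norm, we also have $\mathbb E\|g^{(s)}-g^{(u)}\|^2=K\,\mathbb E_{\mathbb P}|r_s-r_u|\to0$. Consequently, for any random $\hat g:\mathcal X\to\mathbb R^K$, any constant $c>0$ and any $s\to u$,
$$\mathbb E\|\hat g-c\,g^{(s)}\|^2\to0\quad\Longrightarrow\quad\Pr\big(\arg\max\hat g(x)\ne f_u(x)\big)\to0.\tag{7}$$
Taking $\hat g=g^{(s)}$ and $c=1$ completes the proof of (a). ∎

### 5.3 Dominance and probit axis scaling

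We need two facts about $T$, which are proved in Appendix A.

**Lemma 4.** *(a) There are constants $t_K$ such that $T-t_K\to0$ in probability as $K\to\infty$. (b) If $K=2$, then $|G(t)-\Phi(0.65\,t)|\le0.01$ for all $t$.*

**Proof of Corollary 1.** Since $\tilde D$ has no atoms, $\tilde\sigma>0$. Put
$$\varepsilon_K=\mathbb E\min\Big\{1,\ \frac{\tau|T-t_K|}{\min\{\sigma,\tilde\sigma\}}\Big\},$$
which tends to zero by Lemma 4(a). Conditioning on $T$ shows that $(F(u),\tilde F(u))$ is within $\varepsilon_K$, in each coordinate, of
$$\Big(\Phi\Big(\frac{u-\tau t_K}{\sigma}\Big),\ \Phi\Big(\frac{u-\tau t_K-b}{\tilde\sigma}\Big)\Big).$$
This point lies on (2).

We turn to dominance. If $\tau=0$, Theorem 1(b) gives
$$\zeta(f,f')\le\Pr(f'(x)\ne y,\ D\le u')+\Pr(f(x)=y,\ D>u')\le1/K+o(1).$$
If $\tau>0$, Theorem 1(a) lets us replace the two models by $f_u$ and $f_{u'}$. Given $x$, their dominance probability is at most
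$$\min\{A(r_u),1-A(r_{u'})\}\le\min\{A(r_u),1-A(r_u)\}.$$
By Lemma 1,
$$\limsup\zeta(f,f')\le\frac1K+\mathbb E\min\{G,1-G\}\Big(\frac{u-\sigma Z}\tau\Big).$$
For every $t$, we have $\min\{G(t),1-G(t)\}\le\Pr(\mathbf 1\{T\le t\}\ne\mathbf 1\{t_K\le t\})$. The last expectation is therefore at most the probability that $u-\sigma Z$ lies between $\tau T$ and $\tau t_K$, which is at most $\varepsilon_K$.

For (b), Lemma 4(b) shows that replacing $T$ in (1) by an independent $N(0,0.65^{-2})$ variable changes $F$ and $\tilde F$ by at most $0.01$. Both then become normal CDFs with the stated variances. ∎

**Proof of Theorem 2.** Suppose $\tau=0$. Then (ii) is immediate from (1). Almost surely, $f_u$ equals $y$ on $\{D\le u\}$ and predicts the label $1$ elsewhere, so the ideal classifiers are ordered. To see that they are efficient, take the Bayes classifier with $n$ of level $u$ and reset it to $1$ on $\{D>u\}$. By Theorem 1(b), the result agrees with $f_u$ with probability $1-o(1)$ and has expected accuracy $a(n)-o(1)$. This proves (i).

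Suppose now that $\tau>0$, and let $u<u'$. Given $x$, the triple $(g^{(u)}(x),g^{(u')}(x),g(x))$ is distributed as a $K$-dimensional Brownian motion $B$ at times $r_u(x),r_{u'}(x),1$. The function
$$(r,r')\mapsto\Pr(\arg\max B_r=\arg\max B_1\ne\arg\max B_{r'})$$
is continuous and positive on $\{0<r<r'<1\}$. By Lemma 1, $(r_u,r_{u'})$ converges in law to a point of this set. Theorem 1(a) now shows that $\zeta(f,f')$ has a positive limit for all efficient models of levels $u<u'$. So (i) fails.

It remains to show that (ii) fails. The function $h=\Phi^{-1}\circ F$ is a smooth bijection of $\mathbb R$ with $h'>0$. If (ii) held, then $h(u-b)$ would be an affine function of $h(u)$ for every $b$. The ratio $h'(u-b)/h'(u)$ would not depend on $u$, so $\log h'$ would be affine. Since $h$ is onto $\mathbb R$, this forces $h'$ to be constant.

Then $\sigma Z+\tau T$ would be normal. Dividing characteristic functions, $T$ would be normal too. However, (3) gives
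$$G(t)\asymp\Phi(t)^{1/2}\asymp|t|^{-1/2}e^{-t^2/4}\qquad(t\to-\infty),$$
whereas a normal CDF is of order $|t|^{-1}e^{-(t-t_0)^2/(2v)}$. No choice of $t_0$ and $v$ makes the ratio of these two expressions bounded above and below. ∎

## 6 Conclusion

Mania and Sra asked whether similarity is due to the training data, the model class, or something else. For the tasks studied here, it is due to the data distribution. The cost of learning varies so much between features that every efficient learner must acquire them in the same order. The probit fit is not a coincidence: it reflects the central limit theorem for the logarithm of that cost, and it is exact precisely when the models can be ordered.

Our results have limits. Only Proposition 1 covers arbitrary tasks. The other main results are asymptotic and involve sample sizes exponential in $d$, so $d$ is best read as a number of latent factors rather than pixels. We give no useful rate for $\varepsilon_K$, and the shifts we allow do not depend on the task.

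Lemmas 2 and 3 hold for every normalized kernel and every input distribution. The main step toward dependent attributes is therefore an extension of Lemma 1. It also remains open whether deep networks trained by gradient descent are efficient in our sense.

## A Proof of Lemma 4

**Many classes.** The location of a Gaussian maximum is known to be sensitive to noise of variance $1/\log K$ [5]. We include the short argument. Classical extreme value theory [14] provides constants $\gamma_K\sim\sqrt{2\log K}$ with two properties. The variable $\gamma_K(\max X-\gamma_K)$ is tight, and $\gamma_K$ times the gap between the two largest coordinates of $X$ converges in law to an exponential variable.

Let $Y=\sqrt r\,X+\sqrt{1-r}\,X'$ and $i=\arg\max X$, where $r$ depends on $K$. Note that $Y$ is standard normal.

Suppose $(1-r)\log K\to0$. Then
$$\gamma_K\,\mathbb E[\max Y-Y_i]=\gamma_K(1-\sqrt r)\,\mathbb E\max X\to0 .$$
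With probability tending to one, $\max Y-Y_i$ is thus smaller than the gap of $Y$, and so $i=\arg\max Y$. Hence $A(r)\to1$.

Suppose instead that $(1-r)\log K\to\infty$, and put $\delta=\gamma_K\sqrt{1-r}\to\infty$. Since $1-\sqrt r\ge(1-r)/2$,
$$\gamma_K(Y_i-\gamma_K)\le\sqrt r\,\gamma_K(\max X-\gamma_K)-\delta^2/2+\delta X_i'\to-\infty$$
in probability. But $\gamma_K(\max Y-\gamma_K)$ is tight, so $A(r)\to0$.

Set $t_2=0$, and for $K\ge3$ define $t_K$ by $1-\Phi(t_K)=1/\log K$. Then $t_K\to\infty$. For each fixed $\epsilon>0$, the Gaussian tail gives
$$(1-\Phi(t_K+\epsilon))\log K\to0,\qquad(1-\Phi(t_K-\epsilon))\log K\to\infty.$$
Therefore $G(t_K+\epsilon)\to1$ and $G(t_K-\epsilon)\to0$.

**Two classes.** Sheppard's formula gives $A(r)=\frac12+\frac1\pi\arcsin\sqrt r$, so $G(t)=\frac2\pi\arcsin\sqrt{\Phi(t)}$. The difference $\Delta(t)=G(t)-\Phi(0.65t)$ is odd, so we may take $t\ge0$. To four decimals:

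| $t$ | 0 | 0.5 | 1 | 1.5 | 2 | 2.5 | 3 | 3.5 | 4 |
|---|---|---|---|---|---|---|---|---|---|
| $G(t)$ | .5000 | .6251 | .7392 | .8336 | .9036 | .9498 | .9766 | .9903 | .9964 |
| $\Phi(0.65t)$ | .5000 | .6274 | .7422 | .8352 | .9032 | .9479 | .9744 | .9885 | .9953 |

Thus $|\Delta|\le0.0032$ on this grid. For $t\ge4$, both functions lie in $[0.995,1]$.

To interpolate between grid points we bound $\Delta''$. With $h(t)=\Phi'(t)/\Phi(-t)$,
$$G'(t)=\frac{\Phi'(t)}{\pi\sqrt{\Phi(t)\Phi(-t)}},\qquad \frac{G''(t)}{G'(t)}=-t+\frac{h(t)-h(-t)}2 .$$
The function $h$ is convex with $0<h'<1$ [24], and $h'(0)=2/\pi$. Hence $t/\pi\le(h(t)-h(-t))/2\le t$.

The square $[-t,t]^2$ has no more Gaussian mass than the centered disk of equal area. This gives Pólya's inequality $4\Phi(t)\Phi(-t)\ge e^{-2t^2/\pi}$. Therefore
$$0\le-G''(t)\le\Big(1-\frac1\pi\Big)\frac{2}{\pi\sqrt{2\pi}}\ t\,e^{-(1/2-1/\pi)t^2}\le0.18 .$$
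The second derivative of $\Phi(0.65t)$ lies in $[-0.11,0]$, so $|\Delta''|\le0.18$. Linear interpolation with step $1/2$ has error at most $0.18/32<0.0057$. Altogether $|\Delta|<0.01$. ∎

## B Proof of Proposition 2

Recall that $\tau>0$ in Example 2. By Theorem 1(a), $f_u$ agrees with the Bayes classifier of level $u$ with probability $1-o(1)$. Any model that agrees with $f_u$ with probability $1-o(1)$ is therefore efficient of level $u$.

Let $\omega\sim N(0,\beta I_d)$. The map $x\mapsto e^{\mathrm i\omega\cdot x}$ is another feature map for the Gaussian kernel. Since $\mathbb E\sum_{J\in L_s}|\theta_J|^2\le KN_s$, there is a $\mathbb C^K$-valued function $\varphi$, depending on $\theta$, with
$$g^{(s)}(x)=\mathbb E_\omega\big[\varphi(\omega)e^{\mathrm i\omega\cdot x}\big],\qquad\mathbb E\,\mathbb E_\omega|\varphi(\omega)|^2\le KN_s.\tag{8}$$

### B.1 ReLU networks

We use Barron's theorem [1]. If a function has the form $\mathbb E_\omega[\varphi_k(\omega)e^{\mathrm i\omega\cdot x}]$, then a constant plus a combination of $q'$ sigmoidal units approximates it with squared $L^2$ error at most $(2R\,\mathbb E_\omega[|\omega||\varphi_k|])^2/q'$. This holds under any distribution on the ball of radius $R$.

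A ramp is a sigmoidal unit made of two ReLUs, so we may take $q'=\lfloor q/(2K)\rfloor$ for each class. We have $R^2=O(d)$ and $\mathbb E|\omega|^2=\beta d$. Choose $s$ with $N_s=q/d^3$, so that $s\to u$. By (8) and Cauchy–Schwarz, some network $\hat g$ of width $q$ satisfies
$$\mathbb E\|\hat g-g^{(s)}\|^2=O(d^2N_s/q)\to0.$$
By (7), the best network has expected accuracy at least $\mathbb E\mu(f_u)-o(1)$.

By [2], the graphs of these classifiers have VC dimension $V=O_K(qd\log(qd))=O(qd^2)$. With at least $d^3q$ samples, the excess error of a training error minimizer tends to zero. This gives condition 2 of Definition 1.

By [9], the class has a cover of radius $1/d$ in the distance $\mathbb P(f\ne f')$, with log-cardinality $O_K(V\log d)$. Rounding the trained network to this cover gives condition 1 with $M$ of order $qd^2\log d$, which has level $u$. ∎

### B.2 Stochastic gradient descent

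The features are $\chi(x)=q^{-1/2}(\cos\omega_i\cdot x,\ \sin\omega_i\cdot x)_{i\le q}$, with independent copies $\omega_i$ of $\omega$ [21]. For $q=\infty$ we take $\chi=(\phi_J)_J$. In both cases $|\chi(x)|=1$.

Let $Y(x)$ be the one-hot vector of $y(x)$ minus $\frac1K\mathbf 1$, and let $\eta=1/d$. The iterates are $V_1=0$ and
$$V_{t+1}=V_t-\eta\,e_t\,\chi(x_t)^\top,\qquad e_t=V_t\chi(x_t)-Y(x_t).$$
The model is the argmax of $\hat g=\frac1n\sum_{t\le n}V_t\chi$.

A bar over a vector will denote subtraction of the mean of its coordinates. By symmetry, the degree-one Hermite component of $Y(x)$ is $c\,\bar g(x)$ for a constant $c>0$. Choose $s\to u$ with $N_s=\min\{n,q\}/d^2$, and put $R=Y-c\,\bar g^{(s)}$. Centering does not change an argmax, so by (7) it suffices to show that $\mathbb E\|\hat g-c\,\bar g^{(s)}\|^2\to0$.

**Step 1: SGD competes with the ideal scores.** We follow [4]. For a matrix $U$, let $e_t^U=U\chi(x_t)-Y(x_t)$. Since $2\langle e_t,e_t-e_t^U\rangle\ge|e_t|^2-|e_t^U|^2$,
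$$|V_{t+1}-U|^2\le|V_t-U|^2-\eta(1-\eta)|e_t|^2+\eta|e^U_t|^2 .$$
Sum over $t$, take expectations, and use convexity. For any $U$ that depends only on $\theta$ and the $\omega_i$, this gives
$$(1-\eta)\,\mathbb E\|\hat g-Y\|^2\le\mathbb E\|U\chi-Y\|^2+\frac{\mathbb E|U|^2}{\eta n}.$$
Choose $U$ so that $U\chi(x)=\frac cq\sum_i\operatorname{Re}\big(\bar\varphi(\omega_i)e^{\mathrm i\omega_i\cdot x}\big)$, or so that $U\chi=c\,\bar g^{(s)}$ if $q=\infty$. By (8), $\mathbb E|U|^2=O(N_s)$ and $\mathbb E\|U\chi-c\,\bar g^{(s)}\|^2=O(N_s/q)$. Hence
$$\mathbb E\|\hat g-Y\|^2\le\mathbb E\|R\|^2+o(1).$$
In particular, $\mathbb E\|\hat g\|^2$ is bounded.

Every coordinate of $\hat g$ lies in the span of the functions $\langle\chi(x_t),\chi(\cdot)\rangle$. This subspace of $L^2(\mathbb P)$ is independent of $\theta$, and its dimension is at most $n'=2\min\{n,q\}$. Let $\Pi$ be the orthogonal projection onto it. Expanding the square and using $\mathbb E\langle\bar g^{(s)},R\rangle=0$, we get
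$$\mathbb E\|\hat g-c\,\bar g^{(s)}\|^2\le2\,\mathbb E\langle\hat g,R\rangle+o(1)\le O(1)\big(\mathbb E\|\Pi R\|^2\big)^{1/2}+o(1).$$

**Step 2: the remainder cannot be fitted.** It remains to show that $\mathbb E\|\Pi R\|^2\to0$. The idea that high-order components act as noise for a kernel method is familiar from [8]. With the coefficients of (3), the Hermite expansion gives
$$\mathbb E\langle R(x),R(x')\rangle=c_1\sum_{J\notin L_s}\phi_J(x)\phi_J(x')+\sum_{l\ge2}c_l\prod_j\kappa(x_j,x_j')^l .$$
Let $C_{\rm high}$ be the integral operator of the first sum, and let $C_l$ be the integral operator of $\kappa^l$ on $L^2(p)$. Then
$$\mathbb E\|\Pi R\|^2=c_1\,\mathbb E\operatorname{tr}(\Pi C_{\rm high})+\sum_{l\ge2}c_l\,\mathbb E\operatorname{tr}(\Pi C_l^{\otimes d}).$$
Each trace is at most one and $\sum_lc_l\le1$, so it suffices to show that each trace tends to zero. For a positive operator $C$ and any $\delta>0$,
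$$\operatorname{tr}(\Pi C)\le n'\delta+\big(\text{sum of the eigenvalues of }C\text{ that are at least }\delta\big).\tag{9}$$
For $C_{\rm high}$, take $\delta=1/N_{s'}$ with $N_{s'}=dn'$. The bound is $1/d+\mathbb E_{\mathbb P}[r_{s'}-r_s]$, which tends to zero by Lemma 1.

Now fix $l\ge2$, and let $\lambda_i'$ be the eigenvalues of $C_l$, which sum to one. We claim that their entropy $H'$ is strictly larger than $H=\sum_i\lambda_i\log(1/\lambda_i)$.

Let $E_t$ be multiplication by $e^{\mathrm itz}$ on complex $L^2(p)$. Then $C_l=\mathbb E_t[E_tC_1E_t^*]$ for $t\sim N(0,(l-1)\beta)$. Let $(v_j)$ and $(v_i')$ be complete orthonormal eigenbases of $C_1$ and $C_l$. We obtain
$$\lambda_i'=\sum_jB_{ij}\lambda_j,\qquad B_{ij}=\mathbb E_t|\langle v_i',E_tv_j\rangle|^2,$$
where $B$ is doubly stochastic. Strict concavity of $\lambda\log(1/\lambda)$ gives $H'\ge H$, with equality only if $\lambda_i'=\lambda_j$ whenever $B_{ij}>0$. Equality would thus imply $\sum_i\lambda_i'^2=\sum_j\lambda_j^2$, that is,
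$$\mathbb E\,\kappa(z,z')^{2l}=\mathbb E\,\kappa(z,z')^2$$
for independent $z,z'\sim p$. This is false, since $0<\kappa<1$ off the diagonal and $p$ is not a point mass. The claim follows.

Finally, pick a finite $H''$ with $H<H''<H'$, and apply (9) to $C_l^{\otimes d}$ with $\delta=e^{-dH''}$. The first term vanishes because $\log n'=dH+O(\sqrt d)$. The second term is the probability that an average of $d$ independent, identically distributed nonnegative variables with mean $H'$ is at most $H''$. It vanishes by the law of large numbers. ∎
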